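\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}_p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hd}{\widehat\delta}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\ty}{\widetilde y}
\newcommand{\te}{\widetilde\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Limits of Fusion and Debiasing in Transfer Quantile Regression with Covariances of Bounded Row Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning for high-dimensional quantile regression commonly fuses several studies and then debiases the fit on the target. Its known error bounds contain a covariate-shift factor that can grow with the dimension $p$. We find the exact cost of covariate shift for Gaussian features whose covariance matrices have eigenvalues at least $1$ and absolute row sums at most $L$. The inverse of such a matrix maps $\ell_1$ into weak $\ell_q$, uniformly in $p$, for an explicit exponent $q=q(L)<2$. For $L>2$ this exponent is optimal, and the largest possible row-sum norm of the inverse has order $p^{1-1/q}$. For instance, $q(9)=4/3$. Suppose that the sources are within $\ell_1$ distance $d\le1$ of a sparse target with $n_0$ observations, and that the surrogate responses satisfy the usual score bound. Under explicit sample size conditions, the Trans-Lasso QR estimator of Jin et al.\ (2024) then exceeds the pooled squared error rate by at most a multiple of $d^q(\log p/n_0)^{1-q/2}$. For $L>2$ and sources that split into two comparable groups, we prove matching lower bounds, both for this estimator and, up to the target-only rate, for every way of debiasing its fused coefficient vector. In one example the studies differ only in one coefficient and one variance, yet transfer is polynomially worse than using the target alone.
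\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{kb} describes how the tails of an outcome depend on a set of features, and a single study often has little information about its tails. \citet{jin} give the example of hard landings. Flight records of the Airbus A380 are relatively few, and records of other aircraft help to estimate the upper quantiles of its landing load. Such external sources differ from the target both in their coefficients and in the distribution of their features.

A widely used approach has two stages. A penalized model is fitted to all the studies together, and its bias is then estimated on the target. This idea was developed for linear models by \citet{bastani} and \citet{lcl}, for generalized linear models by \citet{tf}, and for quantile regression by \citet{huang} and \citet{jin}. The Trans-Lasso QR estimator of \citet{jin} uses the surrogate responses of \citet{chen} to turn both stages into least squares problems. If the source coefficients are within $\ell_1$ distance $d$ of the target, its error bound contains the term $C_\Sigma^\A d\sqrt{\log p/n_0}$. Here $n_0$ is the target sample size and $C_\Sigma^\A$ measures covariate shift through the inverse of the pooled covariance matrix. \citet{jin} argue that $C_\Sigma^\A$ is bounded for block diagonal, certain Toeplitz, and autoregressive covariances. All of these have bounded absolute row sums.

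\citet{he} observed that bounded eigenvalues alone allow $C_\Sigma^\A$ to diverge. They removed this factor by fitting a separate contrast for each source, as did \citet{lzcl} and, for quantile regression, \citet{bai}. These works change the estimator. They do not say what fusion followed by debiasing can achieve, since a diverging upper bound does not show that a method fails.

We answer this question for covariance matrices with eigenvalues at least $1$ and absolute row sums at most $L$. The answer is governed by one exponent $q=q(L)\in[1,2)$. It equals $1$ for $L\le2$, and for $L>2$ it is defined by
\begin{equation}\label{eq:q}
\sup_{x>0}\frac{\cosh\{(2/q-1)x\}-1}{\cosh x+1}=\frac1{L-1}.
\end{equation}
Our first result is a matrix inequality, sharp for $L>2$: the inverse of such a matrix maps $\ell_1$ into weak $\ell_q$ with a constant free of $p$. Fusion therefore turns $\ell_1$ similarity into weak $\ell_q$ similarity. The statistical results assume Gaussian features, $d\le1$, a score bound for the surrogate responses, and the sample size and tuning conditions of Section~\ref{sec:theory}. We show that the term involving $C_\Sigma^\A$ can be replaced by $d^q(\log p/n_0)^{1-q/2}$. When $L>2$ and the sources split into two comparable groups, we show that this is the exact rate of Trans-Lasso QR. No other way of debiasing its fused vector does better, except by falling back on the target alone. The same construction shows that a guarantee against negative transfer stated by \citet{jin} does not hold.

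The matrix problem has a history of its own. Inverses of well-conditioned banded matrices have bounded row sums \citep{dms}. Without bandedness this fails, as \citet{tessera} showed with the Laplacian of a regular tree. A threshold at $2$ appears in the work of \citet{nikolski} on inversion in convolution algebras. Interpolation \citep{shneiberg} gives invertibility on $\ell_q$ for $q$ near $2$, but does not identify the best exponent. To our knowledge, the exponent \eqref{eq:q}, the endpoint inequality and the resulting rates are new. Two ingredients are borrowed. Testing a symmetric operator against $|v|^{q-1}\mathrm{sign}(v)$, one pair of coordinates at a time, is a device from the theory of Markov semigroups \citep{lp}. Our extremal matrices imitate the radial analysis of trees \citep{fp}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:est} the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The Appendix contains the proofs.

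\section{Transfer Learning Setup}\label{sec:model}

We write $\|v\|_q$ for the $\ell_q$ norm of a vector, $\|v\|$ for its Euclidean norm and $\|v\|_0$ for the size of its support. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\succeq$ is the positive semidefinite order. The $j$th coordinate vector is $e_j$, and $1_V$ is the indicator vector of a set $V$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants.

Study $0$ is the target, and $\A=\{1,\ldots,K\}$ is a known set of informative sources. The studies are independent. Study $k$ has $n_k$ independent observations from
\[
y^{(k)}=x^{(k)\top}\beta^{(k)}+\epsilon^{(k)},\qquad x^{(k)}\sim N(0,\Sigma^{(k)}),\qquad \Prob(\epsilon^{(k)}\le0)=\tau,
\]
with $\epsilon^{(k)}$ independent of $x^{(k)}\in\R^p$. Its design matrix is $X^{(k)}$ and its contrast is $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$. Put
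\[
N=\sum_{k=0}^Kn_k,\qquad \alpha_k=\frac{n_k}N,\qquad t_1=\sqrt{\frac{\log p}N},\qquad t_2=\sqrt{\frac{\log p}{n_0}}.
\]
The covariance matrices will belong to the convex set
\[
\Sp(L)=\{\Sigma\in\R^{p\times p}:\ \Sigma=\Sigma^\top,\ \Sigma\succeq I,\ \|\Sigma\|_\infty\le L\},\qquad L\ge1.
\]
The lower bound $1$ only fixes a common scale for the features. All eigenvalues of such a matrix lie in $[1,L]$.

For $0\le\vartheta\le1$, define
\[
M(\vartheta)=\sup_{x>0}\frac{\cosh(\vartheta x)-1}{\cosh x+1}.
\]
This function is convex and lower semicontinuous, positive on $(0,1]$, and has $M(0)=0$ and $M(1)=1$. It is therefore continuous and strictly increasing. Let $\theta=1$ if $L\le2$, and let $\theta$ solve $(L-1)M(\theta)=1$ if $L>2$. Throughout,
\[
q=q(L)=\frac2{1+\theta},
\]
in agreement with \eqref{eq:q}. Substituting $y=\cosh(x/2)$ gives $M(1/2)=\sup_{y>1}(y-1)/(2y^2)=1/8$, so $q(9)=4/3$. Since $M(\vartheta)\asymp\vartheta^2$, the gap $2-q(L)$ has order $L^{-1/2}$ as $L\to\infty$.

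\section{Estimation Procedures via Fusion and Debiasing}\label{sec:est}

We recall the oracle Trans-Lasso QR procedure of \citet{jin}.

\medskip\noindent{\bf Steps 1 and 2 (Local fits and surrogate responses):} Study $k$ computes an $\ell_1$-penalized quantile regression estimate $\hb^{(k)}$ and a kernel estimate $\widehat f^{(k)}(0)$ of its error density at zero. It then sets
\begin{equation}\label{eq:sur}
\ty_i^{(k)}=x_i^{(k)\top}\hb^{(k)}+\frac{\tau-1\{y_i^{(k)}\le x_i^{(k)\top}\hb^{(k)}\}}{\widehat f^{(k)}(0)}.
\end{equation}

\noindent{\bf Step 3 (Fusion):} Compute
\[
\hb^\A\in\argmin_\beta\ \frac1{2N}\sum_{k=0}^K\|\ty^{(k)}-X^{(k)}\beta\|^2+\lambda_1\|\beta\|_1.
\]

\noindent{\bf Step 4 (Debiasing):} Return $\hb=\hb^\A-\hd$, where
\[
\hd\in\argmin_\delta\ \frac1{2n_0}\|\ty^{(0)}-X^{(0)}(\hb^\A-\delta)\|^2+\lambda_2\|\delta\|_1.
\]

More generally, a \emph{debiasing rule} is any measurable function $T$ of $\hb^\A$ and the raw target data. It may use any loss, penalty or tuning method.

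The population version of Step 3 is $\beta^\A=\beta^{(0)}+\delta^\A$, where
\begin{equation}\label{eq:bias}
\Sigma^\A=\sum_{k=0}^K\alpha_k\Sigma^{(k)},\qquad \delta^\A=(\Sigma^\A)^{-1}\sum_{k=1}^K\alpha_k\Sigma^{(k)}\delta^{(k)}.
\end{equation}
Earlier analyses control $\|\delta^\A\|_1$ through
\[
C_\Sigma^\A=1+\max_{j\le p}\max_{k\in\A}\|e_j^\top(\Sigma^{(k)}-\Sigma^{(0)})(\Sigma^\A)^{-1}\|_1.
\]
For an $s$-sparse target and $\log N\lesssim\log p$, Theorem 4.1 of \citet{jin} states that with high probability
\begin{equation}\label{eq:jin}
\|\hb-\beta^{(0)}\|^2\lesssim st_1^2+\bigl\{st_2^2\wedge C_\Sigma^\A d\,t_2\wedge(C_\Sigma^\A d)^2\bigr\}.
\end{equation}
We follow the numbering of the arXiv version of that paper.

\section{Theoretical Analysis}\label{sec:theory}

The statistical results use four assumptions. Write $\te^{(k)}=\ty^{(k)}-X^{(k)}\beta^{(k)}$.

\begin{assumption}[Sparsity and similarity]\label{a:1}
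For an integer $s\ge1$ and some $0<d\le1$, we have $\|\beta^{(0)}\|_0\le s$ and $\max_k\|\delta^{(k)}\|_1\le d$.
\end{assumption}

\begin{assumption}[Bounded row sums]\label{a:2}
Every $\Sigma^{(k)}$ belongs to $\Sp(L)$.
\end{assumption}

\begin{assumption}[Surrogate scores]\label{a:3}
Each $\ty^{(k)}$ is a function of the data of study $k$. There are $A_0$ and $\eta$ such that, for every nonempty $B\subset\{0,\ldots,K\}$,
\[
\Prob\Bigl\{\Bigl\|\sum_{k\in B}X^{(k)\top}\te^{(k)}\Bigr\|_\infty>A_0\Bigl(\log p\sum_{k\in B}n_k\Bigr)^{1/2}\Bigr\}\le\eta.
\]
\end{assumption}

\begin{assumption}[Tuning and sample size]\label{a:4}
We have $\lambda_1=A_1t_1$ and $\lambda_2=A_2t_2$, where the constants $A_1,A_2$ exceed a threshold that depends only on $L$ and $A_0$. Moreover, $st_1^2+t_2^2$ is below a sufficiently small constant.
\end{assumption}

Unless stated otherwise, all constants, including $c$ and $C$, depend only on $L,A_0,A_1,A_2$.

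Assumption~\ref{a:3} is the only property of the surrogate responses that we use. For \eqref{eq:sur}, it is supplied by Lemma A.1 of \citet{jin}, adapted from Proposition 11 of \citet{chen}. That lemma gives
\[
\frac1{n_k}\|X^{(k)\top}\te^{(k)}\|_\infty\lesssim\sqrt{\frac{\log(p\vee n_k)}{n_k}}+\frac{s_k\log(p\vee n_k)}{n_k},\qquad s_k=\|\beta^{(k)}\|_0,
\]
with probability at least $1-c_1n_k^{-c_2s_k}-c_3e^{-c_4n_k}$. Its conditions are bounded coefficients, $s_k=O(n_k^r)$ for some $r<1/3$, bounded spectra, and the irrepresentable condition. The error density must be bounded and Lipschitz near zero and bounded below at zero. The kernel must have compact support, a bounded derivative and bandwidth of order $\sqrt{s_k\log n_k/n_k}$. Assumption~\ref{a:3} then holds with $\eta\to0$ if $K$ is bounded, all $n_k\to\infty$, $\log N\lesssim\log p$ and $s_k^2\log p\lesssim n_k$. By Bernstein's inequality it also holds for $\ty^{(k)}=y^{(k)}$ and any $K$, if the errors are uniformly sub-Gaussian and $n_k\gtrsim\log p$. Our results thus cover the linear Trans-Lasso of \citet{lcl} as well.

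\subsection{A Sharp Inequality for Inverse Covariance Matrices}

\begin{theorem}[Critical exponent]\label{thm:matrix}
The following hold with constants that depend only on $L$.
\begin{itemize}
\item[(i)] For all $p$, $\Sigma\in\Sp(L)$, $g\in\R^p$ and $t>0$,
\[
\sum_{i=1}^p\bigl\{(\Sigma^{-1}g)_i^2\wedge t^2\bigr\}\le C\|g\|_1^q\,t^{2-q}.
\]
\item[(ii)] Let $L>2$. For every $p$ there is $\Sigma\in\Sp(L)$ with $(\Sigma^{-1})_{i1}\ge c\,i^{-1/q}$ for all $i\le\lceil cp\rceil$. Moreover,
\[
\max_{\Sigma\in\Sp(L)}\|\Sigma^{-1}\|_\infty\asymp p^{1-1/q}.
\]
\item[(iii)] Let $L>2$ and $1\le q'\le2$. The inverses of the matrices in $\Sp(L)$ are bounded on $\ell_{q'}$, uniformly in the matrix and in $p$, if and only if $q'>q$.
\end{itemize}
\end{theorem}

Small blocks do not prevent polynomial growth either. The block diagonal example of \citet{jin} needs the blocks of different studies to be compatible, for instance consecutive in one ordering of the features.

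\begin{proposition}[Blocks of size three]\label{prop:block}
Let $K=1$, $n_0=n_1$ and $0<b<1/2$. For every $p=2^{R+1}-1$ with $R\ge1$, there are $\Sigma^{(0)}$ and $\Sigma^{(1)}$ with eigenvalues in $[1,C_b]$ and $C_\Sigma^\A\ge c_b\,p^{b}$, each of which is block diagonal with blocks of size at most three after its own reordering of the features. The constants depend only on $b$.
\end{proposition}

\subsection{The Exact Rate of Trans-Lasso QR}

\begin{theorem}[Convergence rate without $C_\Sigma^\A$]\label{thm:upper}
Under Assumptions~\ref{a:1}--\ref{a:4}, with probability at least $1-3\eta-C/p$,
\[
\|\hb-\beta^{(0)}\|^2\lesssim\frac{s\log p}N+\Bigl\{d^q\Bigl(\frac{\log p}{n_0}\Bigr)^{1-q/2}\wedge d^2\Bigr\}.
\]
\end{theorem}

The dimension enters only through $\log p$, however large $C_\Sigma^\A$ is. For $L\le2$ the rate is the one known for homogeneous designs.

For the lower bounds, call the sources \emph{balanced} if $\A$ splits into two groups with at least $N/4$ observations each. Call a model \emph{regular} if it satisfies Assumptions~\ref{a:1} and~\ref{a:2} and the following hold in every study. The errors are normal with variance $1$ and $\tau$-quantile $0$. The support $S_k$ of $\beta^{(k)}$ has at most $s$ elements, and $\|\beta^{(k)}\|_\infty\le2$. Finally, the irrepresentable condition holds in the form
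\[
\|\Sigma^{(k)}_{S_k^c\times S_k}(\Sigma^{(k)}_{S_k\times S_k})^{-1}\|_\infty\le1/2.
\]

\begin{theorem}[One coefficient and one variance]\label{thm:example}
Let $L>2$ and $s=1$. Suppose that the sources are balanced, Assumption~\ref{a:4} holds, $t_2\le d\le1$, $p\ge n_0$ and $N\ge Cn_0$. There is a regular model in which all $\beta^{(k)}$ are multiples of $e_1$, all $\Sigma^{(k)}$ agree outside the entry $(1,1)$, and
\[
C_\Sigma^\A d\,t_2\asymp d^q\,t_2^{2-q}.
\]
If Assumption~\ref{a:3} holds in this model, then with probability at least $1-3\eta-C/p$,
\[
\|\hb-\beta^{(0)}\|^2\asymp d^q\Bigl(\frac{\log p}{n_0}\Bigr)^{1-q/2}.
\]
\end{theorem}

Thus the exponent in Theorem~\ref{thm:upper} is optimal, and the term $C_\Sigma^\A d\,t_2$ in \eqref{eq:jin} is attained with $C_\Sigma^\A$ unbounded. The theorem also gives a counterexample. Take $L=9$, $d=1$, $K=2$, $n_1=n_2=\lceil n_0\log n_0\rceil$ and $p=N$, and let $n_0\to\infty$. All assumptions of Theorem 4.1 of \citet{jin} hold, and their Lemma A.1 gives Assumption~\ref{a:3}. For any sufficiently large tuning constants, the squared error has order $(\log p/n_0)^{1/3}$, whereas \eqref{eq:jin} asserts $O(\log p/n_0)$. The term $st_2^2$, which would rule out negative transfer, must therefore be dropped from \eqref{eq:jin}. Their proof derives only the other terms.

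\subsection{The Limit of All Debiasing Rules}

\begin{theorem}[Minimax rate after fusion]\label{thm:lower}
Let $L>2$. Suppose that the sources are balanced, $N\ge n_0\log n_0$, $p\ge C$, $s\le\sqrt p$ and $0<d\le1$. Suppose that Assumption~\ref{a:4} holds, and that Assumption~\ref{a:3} holds in all regular models. Put
\[
\xi=\frac{s\log p}N+\Bigl\{\frac{s\log p}{n_0}\wedge d^q\Bigl(\frac{\log p}{n_0}\Bigr)^{1-q/2}\wedge d^2\Bigr\}.
\]
For every debiasing rule $T$ there is a regular model in which
\[
\Prob\bigl(\|T-\beta^{(0)}\|^2\ge c\,\xi\bigr)\ge1/2-\eta-C/p.
\]
Conversely, a debiasing rule that depends on $(s,d,L)$ has squared error at most $C\xi$ with probability at least $1-3\eta-C/p$ in every model satisfying Assumptions~\ref{a:1}--\ref{a:3}.
\end{theorem}

The middle term in braces has the form of the minimax risk over an $\ell_q$ ball \citep{dj}, although every contrast lies in an $\ell_1$ ball. The lower bound of \citet{lcl}, which applies to all estimators, is $\xi$ with $q=1$. The gap between the two is caused by fusion itself. For example, when $K=2$, running Step 3 on one source alone gives the bound of Theorem~\ref{thm:upper} with $q=1$; see the end of Section~\ref{sec:pu}. If $d=s^{1/q}t_2\le1$ and $N\ge sn_0$, discarding the other source thus beats every debiasing rule by a factor of order $s^{1-1/q}$ in the worst case.

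\section{Discussion}\label{sec:disc}

For covariances with bounded row sums, fusion weakens $\ell_1$ similarity to weak $\ell_q$ similarity with $q$ given by \eqref{eq:q}. Under our conditions, the Lasso correction in Step 4 makes optimal use of what remains, provided that one can also fall back on the target alone. A better rate requires a change in the fusion step or in what it passes on.

The results have limits. They concern worst-case rates for fixed $L$, $d\le1$ and a known informative set, and the constants are not optimized. Theorem~\ref{thm:example} uses the theoretical tuning rather than cross validation, and Theorem~\ref{thm:lower} does so in Step 3. Theorem~\ref{thm:lower} does not cover rules that also receive the pooled Gram matrix or separate source fits.

Several questions remain open. One is the critical exponent for Toeplitz matrices, or when the largest eigenvalue is constrained separately from the row sums. Another is the pooled quantile loss of \citet{huang}, whose bias is not linear in the contrasts. Theorem~\ref{thm:matrix} may also be useful in other problems where $\|\Sigma^{-1}\|_\infty$ is assumed to be bounded.

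\appendix
\section{Proofs}

\subsection{Proofs of Theorem~\ref{thm:matrix} and Proposition~\ref{prop:block}}

The first lemma gives the upper bounds, and the second gives the extremal matrices.

\begin{lemma}\label{lem:pair}
Let $P$ be symmetric and positive semidefinite. Let $z_i\ne0$, $\rho_i\in\R$ and $m_i\ge0$ satisfy, for all $i,j$,
\begin{equation}\label{eq:pair}
\cosh(\rho_i-\rho_j)-1\le(m_i\wedge m_j)\{\cosh(\log|z_i/z_j|)+1\}.
\end{equation}
Put $v_i=z_ie^{\rho_i}$ and $\psi_i=z_ie^{-\rho_i}$. Then $\psi^\top Pv\ge-\|P\|_\infty\sum_im_iz_i^2$.
\end{lemma}

\begin{proof}
By symmetry, $\psi^\top Pv=\sum_{i,j}P_{ij}z_iz_j\cosh(\rho_i-\rho_j)$. Write $m_{ij}=m_i\wedge m_j$, and let $z(a)$ have entries $z_i1\{m_i>a\}$. Then
\begin{equation}\label{eq:psd}
\sum_{i,j}P_{ij}z_iz_j(1+m_{ij})=z^\top Pz+\int_0^\infty z(a)^\top Pz(a)\,da\ge0.
\end{equation}
By \eqref{eq:pair}, the number $\cosh(\rho_i-\rho_j)-1-m_{ij}$ lies between $-m_{ij}$ and $m_{ij}\cosh(\log|z_i/z_j|)$. Hence
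\[
|z_iz_j|\,|\cosh(\rho_i-\rho_j)-1-m_{ij}|\le m_{ij}\frac{z_i^2+z_j^2}2\le\frac{m_iz_i^2+m_jz_j^2}2.
\]
Multiplying by $|P_{ij}|$ and summing shows that $\psi^\top Pv$ is within $\|P\|_\infty\sum_im_iz_i^2$ of the left side of \eqref{eq:psd}.
\end{proof}

For the construction, let $L>2$, so that $0<\theta<1$. The ratio defining $M(\theta)$ equals $\sinh^2(\theta x/2)/\cosh^2(x/2)$ and vanishes at $0$ and $\infty$. It has a maximizer $h$, at which $\theta\coth(\theta h/2)=\tanh(h/2)$. The left side is at least $2/h$, so $h>2$. Put $w=(L-1)/(2\cosh h+2)$. Then
\begin{equation}\label{eq:w}
2w(\cosh h+1)=L-1,\qquad 2w\{\cosh(\theta h)-1\}=1.
\end{equation}
Define integers by $a_{-1}=0$, $a_0=1$ and $a_{j+1}=\lfloor2a_j\cosh h-a_{j-1}\rfloor$. The numbers $b_j=a_j-e^{-h}a_{j-1}$ satisfy $b_0=1$ and $e^hb_j-1\le b_{j+1}\le e^hb_j$. As $e^h>7$, this gives $\frac56e^{hj}\le b_j\le e^{hj}$, and by induction
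\begin{equation}\label{eq:a}
\tfrac56e^{hj}\le a_j\le2e^{hj},\qquad j\ge0.
\end{equation}
Take disjoint sets of features $V_0,\ldots,V_R$, called levels, with $|V_j|=a_j^2$. The vectors $u_j=1_{V_j}/a_j$ are orthonormal, and $u_0$ is a coordinate vector. Set
\[
P=w\sum_{j=0}^{R-1}(u_j-u_{j+1})(u_j-u_{j+1})^\top.
\]

\begin{lemma}\label{lem:levels}
Both $I+P$ and $I+P+wu_0u_0^\top$ belong to $\Sp(L)$. For each $0<\zeta\le1$ there are $\gamma\in[1,1+w]$ and $v=\sum_{j=0}^R\varphi_ju_j$ such that
\[
(I+\zeta P)v=\gamma u_0,\qquad\varphi_0=1,\qquad\tfrac56\zeta^ja_j^{-\theta}\le\varphi_j\le1\wedge4a_j^{-\theta}.
\]
The numbers $\gamma$ and $\varphi_j$ do not depend on the location of the levels.
\end{lemma}

\begin{proof}
The matrices $P$ and $P+wu_0u_0^\top$ are positive semidefinite. Since $\|u_j-u_{j+1}\|_1=a_j+a_{j+1}$, a row of either matrix with index in $V_j$ has absolute sum at most
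\[
w\,\frac{(a_{j-1}+a_j)+(a_j+a_{j+1})}{a_j}\le2w(1+\cosh h)=L-1.
\]
This proves the first claim. Let $\mu>0$ solve $2\zeta w(\cosh\mu-1)=1$, and put
\begin{equation}\label{eq:phi}
\varphi_j=\frac{\cosh\{\mu(R+1/2-j)\}}{\cosh\{\mu(R+1/2)\}},\qquad0\le j\le R+1.
\end{equation}
Note that $\varphi_{R+1}=\varphi_R$. For $1\le j\le R$, the coefficient of $u_j$ in $(I+\zeta P)v$ is
\[
\varphi_j+\zeta w(2\varphi_j-\varphi_{j-1}-\varphi_{j+1})=\varphi_j\{1-2\zeta w(\cosh\mu-1)\}=0.
\]
The coefficient of $u_0$ is $\gamma=1+\zeta w(1-\varphi_1)\in[1,1+w]$. From \eqref{eq:phi}, $e^{-\mu j}\le\varphi_j\le1\wedge2e^{-\mu j}$ for $j\le R$. By \eqref{eq:w}, $\sinh(\mu/2)=\zeta^{-1/2}\sinh(\theta h/2)$. Since $\sinh(a+b)\ge e^b\sinh a$ for $a,b\ge0$, it follows that $\theta h\le\mu\le\theta h+\log(1/\zeta)$. Now apply \eqref{eq:a}.
\end{proof}

We now prove part (i) of Theorem~\ref{thm:matrix}. Let $v=\Sigma^{-1}g$. The matrix $\Sigma-I$ is positive semidefinite. The diagonal entries of $\Sigma$ are at least $1$, so $\|\Sigma-I\|_\infty\le L-1$. Both properties pass to the principal submatrix on the support of $v$, and we work on that support. Put $\ell_i=\log|v_i|$, with positive and negative parts $\ell_i^+$ and $\ell_i^-$, and set
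\[
\rho_i=(1-q/2)\ell_i^+,\qquad z_i=v_ie^{-\rho_i},\qquad m_i=M(\theta)e^{-\theta\ell_i^-}.
\]
Then $\log|z_i|=(q/2)\ell_i^+-\ell_i^-$, and $\psi_i=z_ie^{-\rho_i}$ satisfies $|\psi_i|=|v_i|\wedge|v_i|^{q-1}$.

To check \eqref{eq:pair}, assume $\ell_i\le\ell_j$, so that $m_i\le m_j$. If $\ell_j\le0$, the left side is zero. Otherwise let $x=\log|z_j/z_i|$. Since $\theta q/2=1-q/2$, we have $\rho_j-\rho_i=\theta(x-\ell_i^-)\ge0$. For $0\le b\le a$, one has $\cosh(a-b)-1\le e^{-b}(\cosh a-1)$. Therefore
\[
\cosh(\rho_j-\rho_i)-1\le e^{-\theta\ell_i^-}\{\cosh(\theta x)-1\}\le m_i(\cosh x+1).
\]
Lemma~\ref{lem:pair} and $(L-1)M(\theta)\le1$ now give
\[
\psi^\top g=\psi^\top v+\psi^\top(\Sigma-I)v\ge\sum_iz_i^2(1-e^{-\theta\ell_i^-})\ge(1-2^{-\theta})\sum_{|v_i|\le1/2}v_i^2.
\]
On the other hand, $\|v\|_\infty\le\|v\|\le\|g\|\le\|g\|_1$, so $\psi^\top g\le\|g\|_1^q$. Applying these bounds to $g/(2t)$ yields, for every $t>0$,
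\[
\sum_{|v_i|\le t}v_i^2\le C\|g\|_1^q\,t^{2-q}.
\]
Using this with $2^{l+1}t$ in place of $t$ shows that at most $C\|g\|_1^q(2^lt)^{-q}$ entries satisfy $2^lt<|v_i|\le2^{l+1}t$. Summing over $l\ge0$, at most $C\|g\|_1^qt^{-q}$ entries exceed $t$ in absolute value. This proves (i).

For (ii), take the largest $R$ with $\sum_{j\le R}a_j^2\le p$, and let the levels be consecutive intervals starting at $1$. By \eqref{eq:a}, they cover at least $cp$ indices, and $i\gtrsim a_j^2$ for $i\in V_j$. With $\Sigma=I+P$, Lemma~\ref{lem:levels} gives, for $i\in V_j$,
\[
(\Sigma^{-1})_{i1}=\frac{\varphi_j}{\gamma a_j}\gtrsim a_j^{-2/q}\gtrsim i^{-1/q}.
\]
Summation gives $\|\Sigma^{-1}\|_\infty\gtrsim p^{1-1/q}$. Conversely, let $t$ be the $i$th largest absolute entry in a column of the inverse of any matrix in $\Sp(L)$. Part (i) gives $it^2\le Ct^{2-q}$, so $t\lesssim i^{-1/q}$. As $q>1$, the sum over $i$ is at most $Cp^{1-1/q}$.

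For (iii), unboundedness when $q'\le q$ follows from (ii), because $\sum_ii^{-q'/q}$ diverges. If $q'>q$, put $\theta'=2/q'-1<\theta$. Apply Lemma~\ref{lem:pair} with $\rho_i=(1-q'/2)\ell_i$, $z_i=v_ie^{-\rho_i}$ and $m_i=M(\theta')$. Condition \eqref{eq:pair} holds because $\rho_i=\theta'\log|z_i|$. With H\"older's inequality, we obtain
\[
\{1-(L-1)M(\theta')\}\|v\|_{q'}^{q'}\le\psi^\top g\le\|v\|_{q'}^{q'-1}\|g\|_{q'}.
\]
The factor on the left is positive, which completes the proof.\qed

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Index the features by a complete binary tree of depth $R$ with root $1$. For a node $i$ with children $i',i''$, put $g_i=e_i-(e_{i'}+e_{i''})/\sqrt2$. In this proof $w>0$ is a free parameter. Let $\Sigma^{(0)}=I+2w\sum g_ig_i^\top$, with the sum over internal nodes of even depth, and define $\Sigma^{(1)}$ likewise with odd depths. Within each sum the supports are disjoint. So the blocks have size at most three, and the eigenvalues lie in $[1,1+4w]$.

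Let $u_j$ be the indicator of depth $j$, scaled to unit norm. The matrix $\Sigma^\A=I+w\sum_ig_ig_i^\top$ acts on the span of the $u_j$ as $I+w\sum_{j<R}(u_j-u_{j+1})(u_j-u_{j+1})^\top$. The computation following \eqref{eq:phi} gives $(\Sigma^\A)^{-1}e_1=\gamma^{-1}\sum_j\varphi_ju_j$, with $\gamma\le1+w$ and $2w(\cosh\mu-1)=1$. Since $\Sigma^{(1)}e_1=e_1$ and $\Sigma^{(1)}-\Sigma^{(0)}=2(\Sigma^{(1)}-\Sigma^\A)$,
\[
C_\Sigma^\A\ge2\|(\Sigma^\A)^{-1}e_1-e_1\|_1\ge\frac{2\varphi_R2^{R/2}}{\gamma}\ge\frac{2(\sqrt2e^{-\mu})^R}{1+w}.
\]
Choose $w$ so large that $\sqrt2e^{-\mu}\ge2^b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pu}

The next two lemmas use standard arguments \citep{lw,brt}. We prove them in the form needed here.

\begin{lemma}\label{lem:design}
Let $x_i\sim N(0,\Sigma_i)$, $i\le n$, be independent with $0\preceq\Sigma_i\preceq LI$. Put $E=n^{-1}\sum_i(x_ix_i^\top-\Sigma_i)$, and suppose that $t^2=\log p/n\le c$. Each of the following holds with probability at least $1-C/p$, with constants that depend only on $L$.
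\begin{itemize}
\item[(a)] For all $z$ simultaneously, $|z^\top Ez|\le\frac12\|z\|^2+C_0t^2\|z\|_1^2$.
\item[(b)] For fixed $z_1,\ldots,z_n$, $\|n^{-1}\sum_i(x_ix_i^\top-\Sigma_i)z_i\|_\infty\le Ct\max_i\|z_i\|$.
\item[(c)] For fixed $z$, $|z^\top Ez|\le\|z\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For vectors $z_i,z_i'$ of norm at most one, the products $(x_i^\top z_i)(x_i^\top z_i')$ are uniformly sub-exponential. By Bernstein's inequality \citep[Section 2.8]{vershynin}, their centered average exceeds $a\le1$ in absolute value with probability at most $2e^{-cna^2}$. This gives (c), and a union bound over coordinates gives (b).

For (a), let $m=\lfloor c'/t^2\rfloor\ge1$ with $c'$ small. Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2m\wedge p$. They have at most $(9p)^{2m}$ points in total. A union bound with $a=1/8$ shows that, with the stated probability, all principal submatrices of $E$ of order at most $2m$ have spectral norm at most $1/4$. Split $z$ into pieces $z^{[l]}$ of at most $m$ entries, filled in decreasing order of absolute value. Then $\sum_l\|z^{[l]}\|\le\|z\|+\|z\|_1/\sqrt m$, and $|z^\top Ez|\le\frac14(\sum_l\|z^{[l]}\|)^2$. This gives (a).
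\end{proof}

\begin{lemma}\label{lem:lasso}
Let $X$ be any matrix with $p$ columns, and suppose that $\hS=X^\top X/n$ satisfies, for all $z$,
\begin{equation}\label{eq:re}
\tfrac12\|z\|^2-C_0t^2\|z\|_1^2\le z^\top\hS z\le2L\|z\|^2+C_0t^2\|z\|_1^2.
\end{equation}
Let $y=Xb+r+\epsilon$ and $\lambda=At$, with $\|X^\top\epsilon\|_\infty/n\le\lambda/2$. Put $H=\|b\|_0t^2+\|r\|^2/n$. If $H+t^2\le c$, every minimizer $\widehat b$ of $\|y-X\beta\|^2/(2n)+\lambda\|\beta\|_1$ satisfies
\[
\|\widehat b-b\|^2\vee t^2\|\widehat b\|_0\le CH.
\]
The constants depend only on $L,C_0,A$.
\end{lemma}

\begin{proof}
Put $u=\widehat b-b$, and let $S$ be the support of $b$. Compare the objective at $\widehat b$ and $b$, and use $r^\top Xu/n\le\|r\|^2/n+u^\top\hS u/4$. This gives
\[
\tfrac14u^\top\hS u+\tfrac\lambda2\|u\|_1\le\|r\|^2/n+2\lambda\|u_S\|_1\le G,\qquad G=H+2A\sqrt H\|u\|.
\]
By \eqref{eq:re}, $\|u\|^2/2\le4G+4C_0G^2/A^2$. For small $H$, the multiple of $H\|u\|^2$ on the right can be absorbed on the left. Hence $\|u\|^2\lesssim H$ and $u^\top\hS u\lesssim H$.

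On the support of $\widehat b$, the optimality conditions give $|\{X^\top(r-Xu)\}_j|/n\ge\lambda/2$. Let $U$ be a subset of this support with $|U|\le t^{-2}$. Let $z$ hold the signs of $X^\top(r-Xu)$ on $U$ and vanish elsewhere. Then
\[
|U|\lambda/2\le(z^\top\hS z)^{1/2}\|r-Xu\|/\sqrt n\lesssim\sqrt{|U|H},
\]
so $|U|t^2\lesssim H$. For small $H$ this excludes $|U|=\lfloor t^{-2}\rfloor$. We may therefore take $U$ to be the whole support.
\end{proof}

We now outline the proof of Theorem~\ref{thm:upper}. Put $D(t)=\sum_i\{(\delta_i^\A)^2\wedge t^2\}$. In \eqref{eq:bias} we have $\Sigma^\A\in\Sp(L)$ and $\|\sum_k\alpha_k\Sigma^{(k)}\delta^{(k)}\|_1\le Ld$. Thus $\|\delta^\A\|\le Ld$, and Theorem~\ref{thm:matrix}(i) gives
\begin{equation}\label{eq:D}
D(t)\lesssim d^qt^{2-q}\wedge d^2.
\end{equation}
For $l=1,2$, let $\delta_{[l]}$ keep the entries of $\delta^\A$ that exceed $t_l$ in absolute value and set the others to zero. Then
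\begin{equation}\label{eq:thr}
t_l^2\|\delta_{[l]}\|_0+\|\delta^\A-\delta_{[l]}\|^2=D(t_l),\qquad\|\delta^\A-\delta_{[l]}\|_\infty\le t_l.
\end{equation}
Put $b=\beta^{(0)}+\delta_{[1]}$ and $H_l=st_1^2+D(t_l)$. We have $H_1\le H_2$, and both are small by \eqref{eq:D} and Assumption~\ref{a:4}. We will establish three statements:
\begin{itemize}
\item[(i)] $\|\hb^\A-b\|^2\vee t_1^2\|\hb^\A\|_0\lesssim H_1$;
\item[(ii)] $\|X^{(0)}(\hb^\A-b)\|^2/n_0\lesssim H_1$;
\item[(iii)] $\|\hd-\delta_{[2]}\|^2\vee t_2^2\|\hd\|_0\lesssim H_2$.
\end{itemize}
Their proofs use Assumption~\ref{a:3} for $B=\A\cup\{0\}$, $\A$ and $\{0\}$, and a bounded number of events from Lemma~\ref{lem:design}. So they hold together with probability at least $1-3\eta-C/p$. The theorem follows from them, \eqref{eq:D}, \eqref{eq:thr} and
\[
\hb-\beta^{(0)}=(\hb^\A-b)+(\delta_{[1]}-\delta_{[2]})-(\hd-\delta_{[2]}).
\]
Write $\hS^{(k)}=X^{(k)\top}X^{(k)}/n_k$ and $\hS^\A=\sum_{k=0}^K\alpha_k\hS^{(k)}$. By Lemma~\ref{lem:design}(a), $\hS^\A$ satisfies \eqref{eq:re} with $t=t_1$, and $\hS^{(0)}$ satisfies it with $t=t_2$.

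We first prove (i). The score of Step 3 at $b$ is
\[
\frac1N\sum_{k=0}^KX^{(k)\top}\te^{(k)}+\Sigma^\A(\delta^\A-\delta_{[1]})+\sum_{k=0}^K\alpha_k(\hS^{(k)}-\Sigma^{(k)})(\delta^{(k)}-\delta_{[1]}).
\]
The three terms have $\ell_\infty$ norms at most $A_0t_1$, $Lt_1$ and $C(1+L)t_1$. These bounds come from Assumption~\ref{a:3}, the row-sum bound with \eqref{eq:thr}, and Lemma~\ref{lem:design}(b), respectively. The total is at most $\lambda_1/2$ by Assumption~\ref{a:4}. Lemma~\ref{lem:lasso} with $r=0$ gives (i).

Next we prove (ii). The difficulty is that $\hb^\A$ depends on $X^{(0)}$ and may have more than $n_0$ nonzero entries. Let $\check\beta$ solve Step 3 with the target data replaced by the deterministic pair $X'=\sqrt{n_0}(\Sigma^{(0)})^{1/2}$ and $y'=X'\beta^{(0)}$. Then $\check\beta$ is independent of the target data. The proof of (i) applies to $\check\beta$, with the $n_0$ target vectors in Lemma~\ref{lem:design} taken to be zero. Hence $z=\hb^\A-\check\beta$ and $e=\check\beta-\beta^{(0)}$ satisfy
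\[
\|\check\beta-b\|^2\vee\|z\|^2\vee t_1^2\|z\|_0\lesssim H_1,\qquad\|e\|\lesssim1.
\]
By independence and Lemma~\ref{lem:design}(c),
\begin{equation}\label{eq:ind}
(\check\beta-b)^\top\hS^{(0)}(\check\beta-b)\lesssim H_1,\qquad e^\top\hS^{(0)}e\lesssim1.
\end{equation}
Put $\omega=1+H_1/\alpha_0$. Since $t_2^2=t_1^2/\alpha_0$ and $H_1$ is small, the sparsity of $z$ and \eqref{eq:re} give
\begin{equation}\label{eq:z}
t_2^2\|z\|_1^2\vee z^\top\hS^{(0)}z\lesssim\omega\|z\|^2,\qquad z^\top\hS^\A z\ge\|z\|^2/4.
\end{equation}
Subtract the optimality conditions of the two Lasso problems and take the inner product with $z$. The subdifferential of the $\ell_1$ norm is monotone, so
\[
z^\top\hS^\A z\le\alpha_0z^\top\bigl\{(\Sigma^{(0)}-\hS^{(0)})e+X^{(0)\top}\te^{(0)}/n_0\bigr\}\lesssim\alpha_0\sqrt\omega\,\|z\|.
\]
The last step uses Cauchy--Schwarz, \eqref{eq:ind}, \eqref{eq:z} and Assumption~\ref{a:3}. Thus $\|z\|^2\lesssim H_1\wedge\alpha_0^2\omega$, and
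\[
z^\top\hS^{(0)}z\lesssim\omega H_1\wedge(\alpha_0+H_1)^2.
\]
If $H_1\le\alpha_0$, the first term is at most $2H_1$. Otherwise the second is at most $4H_1^2\le4H_1$. Together with \eqref{eq:ind}, this proves (ii).

Finally we prove (iii). Step 4 is a Lasso with design $X^{(0)}$ and response
\[
X^{(0)}\hb^\A-\ty^{(0)}=X^{(0)}\delta_{[2]}+r+\epsilon,
\]
where $r=X^{(0)}(\hb^\A-b)$ and $\epsilon=X^{(0)}(\delta_{[1]}-\delta_{[2]})-\te^{(0)}$. The fixed vector $\delta_{[1]}-\delta_{[2]}$ has $\ell_\infty$ norm at most $t_2$ and Euclidean norm at most $L$. As in (i), it follows that $\|X^{(0)\top}\epsilon\|_\infty/n_0\le\lambda_2/2$. Lemma~\ref{lem:lasso} and (ii) give (iii).\qed

Suppose instead that Step 3 uses source $1$ alone, with $n_1\ge n_0$ and $\lambda_1=A_1\sqrt{\log p/n_1}$. The same proof applies with $(N,\Sigma^\A,\delta^\A)$ replaced by $(n_1,\Sigma^{(1)},\delta^{(1)})$, and (ii) follows directly from independence. In that case $D(t)\le dt\wedge d^2$, which gives the comparison made after Theorem~\ref{thm:lower}.

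\subsection{Proof of Theorem~\ref{thm:example}}\label{sec:pe}

Both lower bounds use the following sources. Let $\A_+$ and $\A_-$ be the two groups, with fractions $\alpha_+,\alpha_-\ge1/4$ of all observations. Given levels $V_0,\ldots,V_R$ and $0<d'\le d$, set
\begin{equation}\label{eq:sources}
\begin{aligned}
\Sigma^{(k)}&=I+P+wu_0u_0^\top,&\qquad\delta^{(k)}&=\alpha_-d'u_0,&\qquad k&\in\A_+,\\
\Sigma^{(k)}&=I+P,&\delta^{(k)}&=-\alpha_+d'u_0,&k&\in\A_-.
\end{aligned}
\end{equation}
The target covariance is either $I+P$, in which case we put $\zeta=1$, or $I$, in which case we put $\zeta=1-\alpha_0$. In both cases
\[
\Sigma^\A=I+\zeta P+\alpha_+wu_0u_0^\top,\qquad\sum_k\alpha_k\Sigma^{(k)}\delta^{(k)}=\alpha_+\alpha_-wd'u_0.
\]
The vector $v$ of Lemma~\ref{lem:levels} satisfies $\Sigma^\A v=(\gamma+\alpha_+w)u_0$. Hence
\begin{equation}\label{eq:kappa}
\delta^\A=\kappa v,\qquad\kappa=\frac{\alpha_+\alpha_-wd'}{\gamma+\alpha_+w}\asymp d'.
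\end{equation}
Put $J=(d/t_2)^q$. Since $q\theta=2-q$,
\begin{equation}\label{eq:J}
Jt_2^2=d^2J^{-\theta}=d^qt_2^{2-q}.
\end{equation}

For Theorem~\ref{thm:example}, take $V_0=\{1\}$, $d'=d$, $\Sigma^{(0)}=I+P$ and $\beta^{(0)}=e_1$. Here $J\ge1$. By statement (iii) of Section~\ref{sec:pu} and \eqref{eq:D}, we have $\|\hd\|_0\le C_1J$ for a constant $C_1\ge1$ that does not depend on $R$. Choose the smallest $R$ with $a_R^2\ge2C_1J$. Then $R\ge1$ and $\sum_{j\le R}a_j^2\asymp a_R^2\asymp J$. The levels fit into $\{1,\ldots,p\}$, because $J\le t_2^{2-q}n_0/\log p$ and $t_2$ is small. Every $S_k$ equals $\{1\}$, and $|\Sigma^{(k)}_{i1}|/\Sigma^{(k)}_{11}\le1/a_1\le1/2$ for $i\ne1$. So the model is regular.

The vector $\hd$ vanishes on at least half of $V_R$. By \eqref{eq:kappa}, Lemma~\ref{lem:levels} and \eqref{eq:J},
\[
\|\delta^\A-\hd\|^2\ge\kappa^2\varphi_R^2/2\gtrsim d^2J^{-\theta}=d^qt_2^{2-q}.
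\]
By statement (i), \eqref{eq:D}, \eqref{eq:thr} and $t_1\le d$,
\[
\|\hb^\A-\beta^\A\|^2\lesssim d^qt_1^{2-q}=(n_0/N)^{1-q/2}\,d^qt_2^{2-q}.
\]
Since $\hb-\beta^{(0)}=(\hb^\A-\beta^\A)+(\delta^\A-\hd)$, the lower bound follows once $N/n_0$ exceeds a large constant. The upper bound is Theorem~\ref{thm:upper}, which holds on the same event. Finally,
\[
C_\Sigma^\A=1+\frac{w\|v\|_1}{\gamma+\alpha_+w}\asymp\sum_{j=0}^Ra_j^{1-\theta}\asymp J^{1-1/q},
\]
so $C_\Sigma^\A d\,t_2\asymp Jt_2^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We choose the target so that the fusion bias cancels it exactly, and we hide the location of the last level. The testing step is the usual Fano argument for sparse vectors \citep{rwy}.

\begin{lemma}\label{lem:fano}
Let $1\le m\le s\le\sqrt p$ and $p\ge C$, and fix $b\in\R^p$. For $V\subset\{s+1,\ldots,p\}$ with $|V|=m$, put $\beta_V=b+\nu1_V/\sqrt m$. Consider $n$ observations with coefficient $\beta_V$, features $N(0,I)$ and normal errors of variance one and fixed mean. If $\nu^2\le m\log p/(32n)$, then every estimator $T$ satisfies $\Prob(\|T-\beta_V\|^2\ge\nu^2/4)\ge1/2$ for some $V$.
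\end{lemma}

\begin{proof}
A uniformly chosen $V$ meets a given one in more than $m/2$ points with probability at most $2^m\{m/(p-s)\}^{m/2}\le(8/\sqrt p)^{m/2}\le p^{-m/8}$. Greedy selection gives a family $\mathcal F$ of at least $p^{m/8}$ sets whose pairwise intersections have size at most $m/2$. Distinct members satisfy $\nu^2\le\|\beta_V-\beta_{V'}\|^2\le2\nu^2$. Their Kullback--Leibler divergence is at most $n\nu^2\le\frac14\log|\mathcal F|$. By Fano's inequality, any guess of $V$ errs with average probability at least $3/4-\log2/\log|\mathcal F|\ge1/2$. Apply this to the $\beta_V$ nearest to $T$.
\end{proof}

It suffices to prove the lower bound for each of the two summands of $\xi$. For the first, give all studies the covariance $I$ and the same coefficient vector. Apply Lemma~\ref{lem:fano} with $n=N$, $m=s$, $b=0$ and $\nu^2=st_1^2/32$. These models are regular.

For the second, put $J_*=(J\vee1)\wedge s$ and take the largest $R$ with $\sum_{j\le R}a_j^2\le J_*$. Then $a_R^2\asymp J_*$. Fix $V_0,\ldots,V_{R-1}$ inside $\{1,\ldots,s\}$, and let $V_R$ range over the subsets of $\{s+1,\ldots,p\}$ of size $a_R^2$. Use the sources \eqref{eq:sources} with
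\[
\Sigma^{(0)}=I,\qquad\zeta=1-\alpha_0,\qquad\beta^{(0)}=-\kappa v.
\]
Since $0<\kappa<\alpha_-d'$, every $\beta^{(k)}$ has support exactly $V_0\cup\cdots\cup V_R$ and entries at most $2$ in absolute value. This set has at most $s$ elements, and its features are uncorrelated with all others. So these models are regular.

By \eqref{eq:kappa}, $\beta^\A=0$, that is, $\sum_k\alpha_k\Sigma^{(k)}\beta^{(k)}=0$. The score of Step 3 at zero is therefore
\[
\frac1N\sum_{k=0}^KX^{(k)\top}\te^{(k)}+\sum_{k=0}^K\alpha_k(\hS^{(k)}-\Sigma^{(k)})\beta^{(k)}.
\]
We have $\|\beta^{(k)}\|\le L+1$. By Assumption~\ref{a:3} and Lemma~\ref{lem:design}(b), the score has $\ell_\infty$ norm at most $\lambda_1/2$ with probability at least $1-\eta-C/p$. On this event $\hb^\A=0$. Let $T_0$ be the rule $T$ with its argument $\hb^\A$ set to zero. Then $T=T_0$ on this event, and $T_0$ uses only the target data.

Put $\nu=-\kappa\varphi_R$, and let $d'$ be the largest value in $(0,d]$ with $\nu^2\le a_R^2t_2^2/32$. Lemma~\ref{lem:fano}, with $n=n_0$ and $m=a_R^2$, gives a choice of $V_R$ for which $\|T_0-\beta^{(0)}\|^2\ge\nu^2/4$ with probability at least $1/2$.

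It remains to bound $\nu^2$ from below. As $J_*\le n_0$, \eqref{eq:a} gives $R\le\log n_0\le1/\alpha_0$. Also $\alpha_0\le1/2$, so $\zeta^R\ge1/4$. Lemma~\ref{lem:levels} and \eqref{eq:kappa} then yield
\[
\nu^2\gtrsim d^2J_*^{-\theta}\wedge J_*t_2^2.
\]
By \eqref{eq:J}, the right side equals $d^2$ if $J<1$, equals $d^qt_2^{2-q}$ if $1\le J\le s$, and equals $st_2^2$ if $J>s$. This proves the lower bound.

For the converse, use $\hb$ and Theorem~\ref{thm:upper} if $st_2^2\ge d^qt_2^{2-q}\wedge d^2$. Otherwise $st_2^2\le t_2^{2-q}$ is small, and we use the Lasso of $\ty^{(0)}$ on $X^{(0)}$ with penalty $\lambda_2$. Its squared error is at most $Cst_2^2$ by Assumption~\ref{a:3} and Lemmas~\ref{lem:design} and~\ref{lem:lasso}.\qed

\end{document}
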